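# Operators on which a three step frozen derivative iteration has order five

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three step iteration of Arroyo, Cordero and Torregrosa has order five for scalar equations and is commonly treated as a fifth order method in Banach spaces. We ask for which operators $G$ it has order five for every right-hand side. For $C^3$ operators with invertible derivative, this happens exactly when the product $G'(x)^{-1}G''(x)$ is power-associative at every point. The condition fails for standard Hammerstein test equations, where the order is four. Our main result is a local classification for smooth maps of $\mathbb R^d$ in which some linear combination of the components has a positive definite Hessian. The order is five exactly when $G$ is built from a solution of the associativity equations by finitely many suspensions of two explicit kinds, each subject to a compatibility condition. If moreover the algebra is simple and $d>1$, then up to affine changes $G$ is a homogeneous radial stretching, one of two limiting forms of it, or the inversion of a Euclidean Jordan algebra.

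**Keywords:** Nonlinear equations; Order of convergence; Frozen derivative; Power-associative algebra; Jordan algebra; Associativity equations.

**Mathematics Subject Classification:** 65H10, 65J15, 17A05, 53A15

## 1. Introduction

Multistep variants of Newton's method are attractive for large systems and integral equations, because one factorization of the derivative serves several corrections. Their order is often found from Taylor expansions in which derivatives are multiplied like numbers. In a Banach space the derivatives are multilinear maps, and a cancellation found in this way may hold for some operators and fail for others.

Let $V,W$ be real Banach spaces and let $\Omega\subseteq V$ be open. Let $G:\Omega\to W$ be of class $C^3$, with $G'(x)$ invertible on $\Omega$. For the equation

$$G(x)=b, \tag{1.1}$$

put $G_b=G-b$ and $\Gamma_k=G'(x_k)^{-1}$. The iteration of Arroyo, Cordero and Torregrosa [1] is

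$$
\begin{aligned}
y_k&=x_k-\Gamma_kG_b(x_k),\\
z_k&=y_k-5\Gamma_kG_b(y_k),\\
x_{k+1}&=z_k-\tfrac15\Gamma_k\,[-16G_b(y_k)+G_b(z_k)].
\end{aligned}\tag{1.2}
$$

Its semilocal and local convergence were studied under a Lipschitz condition in [2, 3]. Singh, Gupta, Martínez and Hueso [4] treated a Hölder condition, with $x^{1+q}$ as the model nonlinearity. All three papers call (1.2) a fifth order method in Banach spaces.

We say that (1.2) has *order $p$ at $x^*$* if, for $b=G(x^*)$, we have $\|x_1-x^*\|=O(\|x_0-x^*\|^p)$ as $x_0\to x^*$. We write $G\in\mathcal P$ if it has order five at every $x^*\in\Omega$. This property is unchanged by invertible affine maps of $V$ and $W$. Two vector versions of the power $x^{1+q}$ behave differently, as Section 2 will show.

**Example 1.1.** *Let $q\in(0,1]$, $\lambda\ne0$ and*

$$G(x)(s)=x(s)-1-\lambda\int_0^1k(s,u)\,x(u)^{1+q}\,du,\qquad x\in C[0,1],$$

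*where $k$ is the Dirichlet Green function or $s/(s+u)$, as in [4]. At every strictly positive $x^*$ with $G'(x^*)$ invertible, the order is four and not five.*

**Example 1.2.** *On a Hilbert space with the origin removed, $G(x)=\|x\|^qx$ belongs to $\mathcal P$ for every $q>0$.*

This raises the question of which operators belong to $\mathcal P$.

A gap between scalar and vector order is known for Runge–Kutta methods, where it comes from distinct trees with the same scalar differential; see Butcher and Podhaisky [5]. The closest classification known to us is due to Hildebrand [6]. He showed that potentials whose third derivative is parallel for the Hessian metric correspond to Jordan algebras with a nondegenerate invariant form. In our notation, he assumes that $G$ is a gradient and that the tensor $S$ in (3.9) vanishes. We make neither assumption. The related condition of a semi-parallel cubic form has been studied for affine hypersurfaces [7]. Our suspensions follow the idea of warped product representations [8] and generalized Calabi products [9].

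We first show that $G\in\mathcal P$ exactly when the commutative product

$$u\cdot v=G'(x)^{-1}G''(x)(u,v) \tag{1.3}$$

makes $V$ a power-associative algebra $A_x$ for every $x$. This is a system of partial differential equations for $G$. We then classify its local solutions when $V$ is finite-dimensional, $G$ is $C^\infty$, and $G$ is *definite* at the base point $x_0$. This means that, for some linear functional $\ell$,

$$\ell\big(G''(x_0)(h,h)\big)>0\qquad(h\ne0). \tag{1.4}$$

The classification reduces every such solution, by explicit formulas, to one whose product is associative. The latter correspond to solutions of the oriented associativity equations [10], which include the WDVV equations of Frobenius manifolds [11]. When $A_{x_0}$ is simple, we obtain a closed list.

Section 2 contains the error equation and first examples. Section 3 constructs the suspensions and proves the classification. Section 4 gives conclusions.

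## 2. Order of convergence in Banach spaces

We compute the leading error term of (1.2) and test it on several equations. We write $h^2=h\cdot h$ and $L_hv=h\cdot v$.

### 2.1. Error equation

Albert [12] proved that a commutative real algebra is power-associative if and only if

$$h\cdot(h\cdot h^2)=h^2\cdot h^2\quad\text{for all }h. \tag{2.1}$$

**Theorem 2.1.** *Let $b=G(x^*)$ and $\delta=x_0-x^*$. With products taken in $A_{x^*}$,*

$$x_1-x^*=\tfrac12\big[\delta\cdot(\delta\cdot\delta^2)-\delta^2\cdot\delta^2\big]+O(\|\delta\|^5). \tag{2.2}$$

*Hence (1.2) always has order four at $x^*$, and has order five if and only if $A_{x^*}$ is power-associative.*

**Proof.** Take products in $A_{x_0}$ for the moment. Put

$$h=y_0-x_0,\qquad N(u)=\Gamma_0\big(G(x_0+u)-G(x_0)\big)-u.$$

Then $w=N(h)=\frac12h^2+O(\|h\|^3)$ and $M=N'(h)=L_h+O(\|h\|^2)$. For $v=O(\|h\|^2)$, Taylor's formula gives

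$$N(h+v)=w+Mv+\tfrac12v^2+O(\|h\|^5).$$

We have $\Gamma_0G_b(y_0)=w$ and $\Gamma_0G_b(z_0)=-5w+N(h-5w)$. Therefore

$$x_1-x_0=h-\tfrac45w-\tfrac15N(h-5w)=h-w+Mw-\tfrac52w^2+O(\|h\|^5).$$

Write $x^*-x_0=h-v$. Then $v=N(h-v)=O(\|h\|^2)$, and repeated substitution gives

$$v=w-Mw+M^2w+\tfrac12w^2+O(\|h\|^5).$$

Thus $x_1-x^*=M^2w-2w^2+O(\|h\|^5)$. Finally $h=-\delta+O(\|\delta\|^2)$, and the products at $x_0$ and $x^*$ differ by $O(\|\delta\|)$. This proves (2.2), and the last claim follows from (2.1). ∎

### 2.2. Examples

**Example 2.1.** For $G(s,t)=(s,(1+s)t)$ and $b=0$, one step sends $(s,t)$ to $(0,s^3t/(1+s)^3)$. This agrees with (2.2).

**Example 2.2.** Consider Example 1.1. The integral operator $K$ is compact and injective. For the Green function, injectivity follows from $(Kg)''=-g$. For the other kernel, $Kg=0$ makes the analytic function $\int_0^1g(u)(s+u)^{-1}du$ vanish for all $s>0$, so all moments of $g$ vanish.

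Let juxtaposition denote the pointwise product. Then $u\cdot v=\Theta(uv)$, where

$$\Theta g=-\lambda q(1+q)\,G'(x^*)^{-1}K\big((x^*)^{q-1}g\big)$$

is compact and injective. If (2.1) held, we would have

$$\Theta(hh)\,\Theta(hh)=h\,\Theta\big(h\,\Theta(hh)\big).$$

So $h(s)=0$ would imply $\Theta(hh)(s)=0$. A continuous function vanishing at $s$ is a difference of squares of two such functions. Hence $(\Theta g)(s)=g(s)(\Theta1)(s)$ for all $g$ and $s$. A compact multiplication operator on $C[0,1]$ is zero, which contradicts injectivity.

**Example 2.3.** Discretize $x''+x^{1+q}=0$, $x(0)=x(1)=0$, by central differences with at least two interior nodes. At a positive vector with invertible Jacobian, the same argument would make $\Theta$ diagonal, and hence the Jacobian diagonal. This is false, so the order is again four and not five.

**Example 2.4.** Let $G(x)=\psi(x)^qx$, where $q\ne0,-1$ and $\psi>0$ is $C^3$ and positively homogeneous of degree one on an open cone in $V$. Both $G''(x)(h,h)$ and $h^2$ lie in the span of $x$ and $h$. Homogeneity gives $G''(x)(x,h)=qG'(x)h$, so $x/q$ is a unit of $A_x$. Every $h$ thus lies in a unital subalgebra of dimension at most two, which is associative. Hence $G\in\mathcal P$. This covers Example 1.2.

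## 3. Local classification

From now on, spaces are finite-dimensional, maps are $C^\infty$ germs, and the product (1.3) is written $uv$.

### 3.1. Preliminary results on Jordan algebras

We use three groups of known facts.

**(F1)** [12]. Let $e$ be an idempotent of a commutative power-associative real algebra. Then $L_e$ is diagonalizable with eigenvalues in $\{0,\frac12,1\}$. The eigenspaces for $0$ and $1$ are subalgebras that annihilate each other.

**(F2)** [13]. If, in such an algebra, no sum of squares of nonzero elements vanishes, then it is a Euclidean Jordan algebra. It is a direct sum of simple unital ideals. These are $\mathbb R$ (rank one), spin factors of dimension at least three (rank two), Hermitian matrices of size $\rho\ge3$ over $\mathbb R,\mathbb C,\mathbb H$ (rank $\rho$), and Hermitian $3\times3$ octonion matrices. Each is determined by its rank and dimension.

**(F3)** [14, Chapters II–V]. Let $E$ be a simple Euclidean Jordan algebra with unit $e$ and rank $\rho$.

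- Every element has the form $h=\sum h_kp_k$ for some Jordan frame $p_1,\dots,p_\rho$.
- For each frame, $E=\bigoplus_i\mathbb Rp_i\oplus\bigoplus_{i<j}E_{ij}$, and $h$ acts on $E_{ij}$ as $(h_i+h_j)/2$. Each $E_{ij}$ contains an element $w$ with $w^2=p_i+p_j$.
- Put $\omega(h)=\operatorname{tr}L_h/\dim E=\rho^{-1}\sum h_k$. Then $\tau(u,v)=\omega(uv)$ is an inner product, the above decomposition is orthogonal, and $\tau(uv,w)$ is symmetric in $u,v,w$.
- The commutators $[L_u,L_v]$ are derivations.
- Put $Y=\ker\omega$. The quadratic representations $U$ of elements of $\exp Y$ preserve $\exp Y$, carry $e$ to any of its points, and satisfy $(UX)^{-1}=U^{-1}X^{-1}$.

For $v,w\in Y$ we write

$$vw=T(v,w)+\tau(v,w)e,\qquad T(v,w)\in Y. \tag{3.1}$$

We have $T=0$ in rank two and $T\ne0$ in higher rank.

**Lemma 3.1.** *Let $E$ be a simple Euclidean Jordan algebra.*

*(i) If $f:E\to E$ is linear and $vf(u)=uf(v)$ for all $u,v$, then $f$ is scalar.*

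*(ii) If $\Lambda$ is a linear map on $E$ and $\Lambda(u(vw))$ is symmetric in $u,v,w$, then $\Lambda(h)=\omega(h)\Lambda(e)$.*

**Proof.** (i) Taking $v=e$ gives $f(u)=uh$, where $h=f(e)$. Hence $v(uh)=u(vh)$. Write $h=\sum h_kp_k$ and take $u=p_i$, $0\ne v\in E_{ij}$. Then $h_i/2=(h_i+h_j)/4$, so $h\in\mathbb Re$.

(ii) Write a scalar component of $\Lambda$ as $\tau(h,\cdot)$. The symmetry gives $v(uh)=u(vh)$, so again $h\in\mathbb Re$. ∎

The next lemma is the source of rigidity in higher rank.

**Lemma 3.2.** *Let $E$ be simple Euclidean of rank $\rho\ge3$. Let $S:E^3\to E$ be symmetric and trilinear, with $S(e,v,w)=\kappa vw$. Suppose that for each $u$ there is a linear map $A$ such that*

$$S(u,v,w)=A(vw)-(Av)w-v(Aw). \tag{3.2}$$

*Then*

$$S(h,h,h)=\kappa\big[\omega(h^3)e-3\omega(h^2)h+3\omega(h)h^2\big]. \tag{3.3}$$

**Proof.** Fix a frame and let $h=\sum h_kp_k$. By (3.2), $S(u,h,h)=\sum_k(h_k^2-2h_kL_h)Ap_k$. So, for every $u$:

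(a) its $p_i$-coefficient contains no monomial $h_kh_l$ with $i,k,l$ distinct;

(b) its $E_{ij}$-component has the form $\sum_kh_k(h_k-h_i-h_j)b_k$, with $b_k\in E_{ij}$.

Put $C(h)=S(h,h,h)-\kappa h^3$. Its derivative in the direction $e$ vanishes, so $C(h+\beta e)=C(h)$.

*Off-diagonal components.* Each partial derivative of the $E_{ij}$-component $C_{ij}(h)$ has the form (b). Invariance under translation by $e$ forces $\sum b_k=0$. The derivative therefore equals

$$\sum_{k\ne i,j}(h_k-h_i)(h_k-h_j)b_k.$$

Restrict to $h_i=-h_j=s$, a complement of $\mathbb Re$. There all partial derivatives of $C_{ij}$ are combinations of the polynomials $h_k^2-s^2$. They contain no mixed monomials, so $C_{ij}$ is a sum of pure cubes. Each partial derivative is then a multiple of a single square, while its coefficients must sum to zero. Thus $C_{ij}=0$. In other words, $C(h)$ lies in the span of every frame whose span contains $h$.

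*Diagonal components.* Applying (a) on the hyperplane $h_i=0$ shows that the $p_i$-coefficient is

$$C_i(h)=\sum_{k\ne i}\gamma_{ik}(h_k-h_i)^3.$$

Choose $w\in E_{12}$ with $w^2=p_1+p_2$. Rotate the frame by keeping $p_3,\dots,p_\rho$ fixed and putting

$$p_1(\theta)=\tfrac12\big[p_1+p_2+(p_1-p_2)\cos\theta+w\sin\theta\big],\qquad p_2(\theta)=p_1+p_2-p_1(\theta).$$

If $h_1=h_2$, then $h$ lies in the span of each rotated frame. So does $C(h)$, which gives $C_1(h)=C_2(h)$. Hence $\gamma_{1k}=\gamma_{2k}$ for $k\ge3$. The same holds for any pair of indices, so $\gamma_{ik}=\gamma_k$ and

$$C(h)=\sum_k\gamma_k(h_ke-h)^3,\qquad C(p_k)=\gamma_ke-\Big(\sum_l\gamma_l\Big)p_k. \tag{3.4}$$

*The coefficients.* By the second formula, the coefficients $\gamma_k(\theta)$ of the rotated frames are smooth, and $\gamma_3,\dots,\gamma_\rho$ and $\gamma_1+\gamma_2$ are constant. Put $h_3=0$ and differentiate the $p_3$-coefficient of $C(\sum h_kp_k(\theta))$ at $\theta=0$. This gives

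$$\tfrac32(h_1-h_2)\,S(w,h,h)_3=\gamma_1'(0)(h_1^3-h_2^3).$$

By (a), $S(w,h,h)_3$ has no term $h_1h_2$, so $\gamma_1'(0)=0$. The argument applies at every $\theta$. Since $\theta=\pi$ exchanges $p_1$ and $p_2$, we get $\gamma_1=\gamma_2$. Thus all $\gamma_k$ have a common value $\gamma$.

Now differentiate $S(p,p,p)=\gamma e+(\kappa-\rho\gamma)p$ along $p=p_1(\theta)$. We obtain $3S(w,p_1,p_1)=(\kappa-\rho\gamma)w$. By (b), the left side has no $E_{12}$-component. Hence $\gamma=\kappa/\rho$, and (3.4) becomes (3.3). ∎

### 3.2. Suspensions

Let $F:(H,0)\to(H,0)$ satisfy $F'(0)=I$. Put $F_-(t)=t$ and $F_+(t)=F(t)$. Choose linear forms $a_\pm$ and vectors $n_\pm$ on $H$ such that

$$a_-(n_-)=a_+(n_+)=:c.$$

Define

$$r_\pm(t)=1+a_\pm(F_\pm(t)),\qquad \chi=d\log(r_+/r_-),\qquad \varepsilon=r_+F'(t)^{-1}n_+-r_-n_-.$$

These data form a *marking* of $F$ if $\chi(\varepsilon)=1$ at $t=0$ and, in the algebra of $F$ at every $t$ near $0$,

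$$\chi(zz')=\chi(z)\chi(z'),\qquad \varepsilon z=\chi(z)\varepsilon\qquad(z,z'\in H). \tag{3.5}$$

The marking is *special* if $c=\frac14$ and $\chi(\varepsilon)\equiv1$.

We define maps $\Psi_\pm:Y\to H\oplus Y$ in one of two ways.

- **Radial kind.** Take any marking, a space $Y$ of dimension at least two, and a function $\varphi$ with $\varphi(0)=0$, $\varphi'(0)=0$ and $\varphi''(0)$ positive definite. Put
$$\Psi_\pm(y)=y+\varphi(y)n_\pm.$$
- **Matrix kind.** Take a special marking and a simple Euclidean Jordan algebra $E=\mathbb Re\oplus Y$ of rank at least three. For $w\in Y$ let $J_\pm(w+\beta e)=w\pm2\beta n_\pm$, and put
$$\Psi_\pm(y)=\pm2J_\pm\big(\exp(\pm y/2)-e\big).$$

The *suspension* of $F$ is the germ $G$ on $H\oplus Y$ given by

$$G(x_-)=x_+,\qquad x_\pm(t,y)=F_\pm(t)+r_\pm(t)\Psi_\pm(y). \tag{3.6}$$

Both $x_\pm$ have derivative $I$ at the origin. Hence $G$ is well defined and $G'(0)=I$.

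For any $G$, let $D^-$ be the flat connection of $V$, and let $D^+$ be the pullback under $G$ of the flat connection of $W$. Then

$$uv=D^+_uv-D^-_uv,$$

so the product can be computed in any coordinates.

**Lemma 3.3.** *Let $G$ have the form (3.6), where $a_\pm(n_\pm)=c$, the maps $x_\pm$ are local diffeomorphisms, and $y$ ranges over a manifold $\Sigma$. Suppose that $\Sigma$ carries a torsion-free connection $\nabla^0$ and symmetric tensors $T,\tau$ such that, for all vector fields $v,w$,*

$$v(w\Psi_\pm)=d\Psi_\pm\big(\nabla^0_vw\pm\tfrac12T(v,w)\big)+\tau(v,w)(n_\pm+c\Psi_\pm). \tag{3.7}$$

*Then, in the coordinates $(t,y)$, vectors $z,z'\in H$ multiply as in the algebra of $F$, and*

$$zv=\chi(z)v,\qquad vw=T(v,w)+\tau(v,w)\varepsilon(t). \tag{3.8}$$

**Proof.** For each sign, use $t_\pm=F_\pm(t)$ as the first coordinate. Then $x_\pm=t_\pm+(1+a_\pm(t_\pm))\Psi_\pm$, and $dx_\pm$ sends $n_\pm$ to $n_\pm+c\Psi_\pm$. For $z,z'$ constant in this coordinate, differentiation gives

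$$D^\pm_zz'=0,\qquad D^\pm_zv=(d\log r_\pm)(z)\,v,\qquad D^\pm_vw=\nabla^0_vw\pm\tfrac12T(v,w)+\tau(v,w)r_\pm n_\pm.$$

Return to the coordinate $t$ and subtract. ∎

**Lemma 3.4.** *Every suspension of an operator $F\in\mathcal P$ belongs to $\mathcal P$.*

**Proof.** For the radial kind, consider the hypersurface $\widehat\Psi=(y,\varphi(y))$ in $Y\times\mathbb R$. Split its second derivatives into a tangential part and a multiple of the transversal field $(0,1)+c\widehat\Psi$. Applying the linear maps $(y,s)\mapsto y+sn_\pm$ gives (3.7), with $T=0$ and $\tau$ positive definite near $0$.

For the matrix kind, split in the same way the second derivatives of

$$\widehat\Psi_\pm=\pm2\big(\exp(\pm y/2)-e\big),$$

using the transversal fields $\pm\frac12\exp(\pm y/2)$. The maps $J_\pm$ send these immersions and fields to $\Psi_\pm$ and $n_\pm+\frac14\Psi_\pm$. At $y=0$ the second derivatives are $\pm\frac12vw$. So the two second fundamental forms equal $\tau$, and the two induced connections differ by $T$, as in (3.1). By the last item of (F3), the same holds at every point up to a linear isomorphism. This gives (3.7), with $\nabla^0$ the mean of the induced connections.

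By (3.5) and (3.8), the algebra of $G$ is the direct sum of the ideals $\ker\chi\subset H$ and $\mathbb R\varepsilon\oplus Y$. The first is a subalgebra of the algebra of $F$. The second is a spin factor for the radial kind. For the matrix kind it is isomorphic to $E$, since $\chi(\varepsilon)=1$. Both ideals are power-associative, and Theorem 2.1 applies. ∎

### 3.3. Structure relations

Throughout this subsection, $G\in\mathcal P$ and $A_{x_0}$ has an ideal that is a simple Euclidean Jordan algebra of rank $\rho\ge2$.

**Lemma 3.5.** *This ideal extends to a smooth splitting $A_x=E_x\oplus E'_x$ into ideals near $x_0$. The bundle $E$ has a local basis of sections with constant structure constants.*

**Proof.** At $x_0$, multiplication by the unit $e$ of the ideal is a projection onto it. Thus $2L_e-I$ is invertible, and the implicit function theorem extends $e$ to a smooth field of idempotents. By (F1) and continuity, $L_e$ remains a projection. Its range $E$ and kernel $E'$ are ideals.

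The form $\operatorname{tr}L_{h^2}$ remains positive definite on $E_x$, so $E_x$ is Euclidean by (F2). Its nonzero idempotents satisfy $1\le\operatorname{tr}L_{p^2}\le\dim E$. They are therefore bounded and bounded away from zero, uniformly near $x_0$.

By compactness, a family of $\rho+1$ orthogonal nonzero idempotents at points tending to $x_0$ would give such a family at $x_0$. The same holds for a pair of complementary nonzero central idempotents. Both are impossible, so $E_x$ is simple of rank at most $\rho$. The rank cannot drop, because independence of $e,h,\dots,h^{\rho-1}$ is an open condition.

By (F2), all nearby $E_x$ are isomorphic. In any local basis, their structure constants give a smooth map into one orbit of the general linear group. A local smooth lift to the group gives the required basis. ∎

Put $P=L_e$ and $Q=I-P$, and extend $\omega$ by zero on $E'$. Consider the complementary distributions

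$$\mathcal Y=E\cap\ker\omega,\qquad \mathcal H=\mathbb Re\oplus E'.$$

Note that $\dim\mathcal Y\ge2$.

Let $\nabla=\frac12(D^-+D^+)$. Differentiating (1.3) shows that

$$
\begin{aligned}
S(u,v,w)&:=\nabla_u(vw)-(\nabla_uv)w-v\nabla_uw\\
&=G'(x)^{-1}G'''(x)(u,v,w)-\tfrac12\big[u(vw)+v(uw)+w(uv)\big].
\end{aligned}\tag{3.9}
$$

In particular, $S$ is symmetric. Since both connections $D^\pm_u=\nabla_u\pm\frac12L_u$ are flat, the curvature of $\nabla$ is

$$R(u,v)=-\tfrac14[L_u,L_v]. \tag{3.10}$$

**Lemma 3.6.** *There are a function $\kappa$, a linear form $\alpha$ on $\mathcal H$, and a section $\zeta$ of $\mathcal H$, with $\omega(\zeta)=\kappa=-\alpha(e)$, having the following properties. For sections $z,z'$ of $\mathcal H$ and $v,w$ of $\mathcal Y$,*

$$\nabla_zz'\in\mathcal H,\qquad \nabla_zv\in\mathcal Y,\qquad \nabla_vz-\alpha(z)v\in\mathcal H,\qquad \nabla_ve=-\kappa v, \tag{3.11}$$

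$$\nabla_vw=\nabla^0_vw+\tau(v,w)\zeta,\qquad \nabla^0_vw\in\mathcal Y. \tag{3.12}$$

*In particular, both distributions are integrable. If $\rho\ge3$, then $\alpha(\zeta)=0$, and $T,\tau$ are $\nabla^0$-parallel on the leaves of $\mathcal Y$.*

**Proof.** *Step 1: the ideals.* For sections $v,w$ of $E$ and $z,z'$ of $E'$, and any $u$, the definition of $S$ gives

$$
\begin{aligned}
QS(u,v,w)&=Q\nabla_u(vw),& S(u,v,z)&=-v\nabla_uz-z\nabla_uv,\\
PS(u,z,z')&=P\nabla_u(zz'),& PS(u,e,v)&=-v\nabla_ue.
\end{aligned}\tag{3.13}
$$

Let $u\in E$ and put $\Lambda(h)=Q\nabla_eh$, which is tensorial in $h\in E$. Symmetry of $S$ gives $Q\nabla_uv=QS(e,u,v)=\Lambda(uv)$. It also shows that $\Lambda(u(vw))=QS(u,v,w)$ is symmetric. By Lemma 3.1(ii),

$$Q\nabla_uv=\tau(u,v)\xi,\qquad \xi=\Lambda(e). \tag{3.14}$$

Likewise, $v\nabla_uz$ and $v\nabla_ue$ are symmetric in $u,v\in E$. Lemma 3.1(i) gives $P\nabla_uz=\alpha(z)u$ and $P\nabla_ue=\alpha(e)u$. This defines $\alpha$ on $\mathcal H$. Put $\kappa=-\alpha(e)$. We then have

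$$PS(z,u,v)=-\alpha(z)uv\qquad(z\in\mathcal H,\ u,v\in E). \tag{3.15}$$

For $z,z'\in E'$ and $v\in E$, (3.13) and symmetry now give

$$P\nabla_{z'}z=-PS(e,z,z')=-\alpha(zz')e,\qquad P\nabla_{z'}e=\alpha(z')e,$$

$$Q\nabla_{z'}v=QS(v,e,z')=-\omega(v)z'\xi.$$

The tensor $PS$ is the derivative of the product of $E$ for the connection $P\nabla$. For a section $v$ of $\mathcal Y$, differentiating $\operatorname{tr}L_v=0$ therefore gives

$$\omega(\nabla_uv)=-\frac{\operatorname{tr}_EPS(u,v,\cdot)}{\dim E}. \tag{3.16}$$

By (3.15), this vanishes for $u\in\mathcal H$. All of (3.11) follows.

Put $\zeta=\xi+\kappa e$. In view of (3.14), relation (3.12) says that

$$m(u,v):=\omega(\nabla_uv)-\kappa\tau(u,v)$$

vanishes on $\mathcal Y$. In the remaining steps, $u,v,w$ are sections of $\mathcal Y$.

*Step 2: rank two.* Differentiate $vw=\tau(v,w)e$. The $\mathcal Y$-component of $S(u,v,w)$ is

$$-\kappa\tau(v,w)u-\omega(\nabla_uv)w-\omega(\nabla_uw)v.$$

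Hence $m(u,v)w+m(u,w)v$ is symmetric in $u,v,w$. In particular,

$$2m(u,v)v=m(v,u)v+m(v,v)u.$$

Taking $u,v$ independent shows first that $m$ is skew, and then that $3m=0$.

*Step 3: higher rank.* By Lemma 3.5, the restriction of $PS$ to $E$ satisfies (3.2), with $A$ the connection matrix of $P\nabla$ in the direction $u$. By (3.15), Lemma 3.2 applies. Polarizing (3.3) gives, for $h\in E$,

$$PS(u,v,h)=\kappa\big[\tau(uv,h)e-\tau(u,v)h-\tau(u,h)v-\tau(v,h)u+\omega(h)uv\big]. \tag{3.17}$$

Its trace in $h$ is $-\kappa\tau(u,v)\dim E$. So $m=0$ by (3.16).

Differentiating (3.1), with the help of (3.11) and (3.12), now gives

$$
\begin{aligned}
PS(u,v,w)={}&(\nabla^0_uT)(v,w)+(\nabla^0_u\tau)(v,w)e\\
&+\kappa\big[\tau(uv,w)e-\tau(u,v)w-\tau(u,w)v-\tau(v,w)u\big].
\end{aligned}
$$

Comparison with (3.17) shows that $T$ and $\tau$ are parallel.

Let $R^0$ be the curvature of $\nabla^0$ on a leaf. It annihilates $T$ and $\tau$, so $R^0(u,v)$, extended by $e\mapsto0$, is a derivation of $E$. So is $R(u,v)$, by (3.10). Taking $\mathcal Y$-components in the definition of curvature gives

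$$\big(R(u,v)-R^0(u,v)\big)w=\alpha(\zeta)\big[\tau(v,w)u-\tau(u,w)v\big].$$

A derivation sends each idempotent $p$ into the $\frac12$-eigenspace of $L_p$. It therefore sends the span of a frame into its orthogonal complement. Since $\rho\ge3$, we can choose orthonormal $u,v\in\mathcal Y$ in the span of one frame. The displayed derivation sends $v$ to $\alpha(\zeta)u$, so $\alpha(\zeta)=0$. ∎

### 3.4. Classification theorem

We now integrate the structure relations. The first theorem makes no definiteness assumption on the complementary ideal.

**Theorem 3.1.** *Let $G\in\mathcal P$ be a smooth map between finite-dimensional spaces. Suppose that $A_{x_0}=E\oplus E'$ as a sum of ideals, with $E$ a simple Euclidean Jordan algebra of rank $\rho\ge2$. Then, near $x_0$ and up to affine changes, $G$ is a suspension of an operator $F\in\mathcal P$ whose algebra at $0$ is $\mathbb R\oplus E'$. The suspension is of radial kind if $\rho=2$ and of matrix kind if $\rho\ge3$.*

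**Proof.** Normalize so that $x_0=0$, $G(0)=0$ and $G'(0)=I$. Let $H,Y$ be the fibres of $\mathcal H,\mathcal Y$ at $0$.

*Step 1: the form (3.6).* By (3.11) and $\mathcal H\mathcal H\subseteq\mathcal H$, the leaves of $\mathcal H$ are totally geodesic for both $D^\pm$. So the leaf through $0$ is open in $H$, and $G$ maps it into $H$. Let $F$ be this restriction. Its algebra is the subalgebra $\mathcal H$, so $F\in\mathcal P$.

Let $\Sigma$ be the leaf of $\mathcal Y$ through $0$. The two foliations give local product coordinates $(t,y)\in H\times\Sigma$. Let $x_-(t,y)$ be the corresponding point, and put $x_+=G(x_-)$ and $\Psi_\pm(y)=x_\pm(0,y)$.

For coordinate fields $z$ in $\mathcal H$ and $v$ in $\mathcal Y$, (3.11) gives

$$D^\pm_zv=D^\pm_vz=\mu_\pm(z)v,\qquad \mu_\pm=\alpha\pm\tfrac12\omega. \tag{3.18}$$

That is, $\partial_z\partial_vx_\pm=\mu_\pm(z)\partial_vx_\pm$. Differentiate along a second coordinate field $w$ of $\mathcal Y$ and compare with the same equation for $w$. Since $\partial_vx_\pm$ and $\partial_wx_\pm$ are independent, $\mu_\pm(z)$ does not depend on $y$. Integrating first in $t$ and then in $y$ gives

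$$x_\pm=F_\pm(t)+r_\pm(t)\Psi_\pm(y),\qquad d\log r_\pm=\mu_\pm,\quad r_\pm(0)=1.$$

For $y\ne0$ near $0$, we have $\Psi_\pm(y)\notin H$. The image of the leaf $y=\text{const}$ is then the graph of $r_\pm$ over the variable $F_\pm(t)\in H$. This image is open in an affine subspace. Hence $r_\pm=1+a_\pm(F_\pm(t))$, where $a_\pm=\mu_\pm|_0$.

*Step 2: equation (3.7).* Put $\nu_\pm=\zeta\pm\frac12e$. By (3.12), on $\Sigma$ we have

$$D^\pm_vw=\nabla^0_vw\pm\tfrac12T(v,w)+\tau(v,w)\nu_\pm.$$

Express $\nu_\pm$ in the coordinate fields of $t$. By (3.18), the $\mathcal H$-component of $D^\pm_v\nu_\pm$ is the componentwise derivative $\partial_v\nu_\pm$. The $\mathcal H$-component of the flatness equation for $D^\pm$ is thus

$$\big[(\nabla^0_u\tau)(v,w)-(\nabla^0_v\tau)(u,w)\big]\nu_\pm+\tau(v,w)\partial_u\nu_\pm-\tau(u,w)\partial_v\nu_\pm=0.$$

The terms in $T$ have cancelled because $\tau(uv,w)$ is symmetric. By the last relation in (3.11), $\partial_ve=0$. Subtracting the two equations shows that the bracket vanishes. Taking $w=v\ne0$ orthogonal to $u$ then gives $\partial_u\nu_\pm=0$.

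So $\nu_\pm$ has constant components $n_\pm=\nu_\pm(0)$ on $\Sigma$. Its image under $dx_\pm$ is $n_\pm+a_\pm(n_\pm)\Psi_\pm$. Since $\omega(\zeta)=-\alpha(e)$, both numbers $a_\pm(n_\pm)$ equal

$$c=\alpha(\zeta)|_0+\tfrac14.$$

This proves (3.7).

*Step 3: the marking.* Lemma 3.3 now gives (3.8), with $T$ and $\tau$ evaluated at $(0,y)$. Compare this with $zv=\omega(z)v$ and with (3.1) at $(t,y)$. We obtain

$$\chi=\omega|_{\mathcal H},\qquad \varepsilon=\chi(\varepsilon)e,\qquad T_{(t,y)}=T_{(0,y)},\qquad \tau_{(t,y)}=\chi(\varepsilon)\,\tau_{(0,y)}.$$

Hence (3.5) holds and $\chi(\varepsilon)=1$ at $t=0$.

If $\rho\ge3$, then $c=\frac14$ by Lemma 3.6. Also, the norm of $T$ with respect to $\tau$ is a nonzero isomorphism invariant of $E$. Replacing $\tau$ by $\chi(\varepsilon)\tau$ multiplies this norm by $\chi(\varepsilon)^{-1/2}$. By Lemma 3.5, $\chi(\varepsilon)\equiv1$, so the marking is special.

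*Step 4: the maps $\Psi_\pm$.* Use normal coordinates $y\in Y$ for $\nabla^0$ on $\Sigma$. Let $\gamma(s)$, $0\le s\le1$, be the geodesic with initial velocity $y$.

If $\rho=2$, then $T=0$. Along $\gamma$, (3.7) shows that $\Psi_\pm$ is the image, under $(w,\beta)\mapsto w+\beta n_\pm$, of the solution in $Y\times\mathbb R$ of

$$\widehat\Psi''=\tau(\gamma',\gamma')\big((0,1)+c\widehat\Psi\big),\qquad \widehat\Psi(0)=0,\quad \widehat\Psi'(0)=(y,0).$$

The endpoint $\widehat\Psi(1)=(y,\frac12\tau(y,y))+O(|y|^3)$ is smooth in $y$. It parametrizes the graph of a function $\varphi$ with $\varphi(0)=0$, $\varphi'(0)=0$ and $\varphi''(0)=\tau$. After reparametrization, $\Psi_\pm$ is of radial kind.

If $\rho\ge3$, identify the tangent spaces along $\gamma$ with $Y$ by parallel transport. This preserves $T$ and $\tau$, by Lemma 3.6. Define linear maps on $E$ by

$$J_\pm(s)(w+\beta e)=d\Psi_\pm(w)\pm2\beta\big(n_\pm+\tfrac14\Psi_\pm\big),$$

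with the right side evaluated at $\gamma(s)$. Then $J_\pm(0)=J_\pm$, and (3.7) gives $J_\pm'(s)=\pm\frac12J_\pm(s)L_y$. Hence

$$J_\pm e\pm\tfrac12\Psi_\pm(y)=J_\pm(1)e=J_\pm\exp(\pm y/2).$$

So $\Psi_\pm$ is of matrix kind. ∎

**Theorem 3.2.** *Let $G$ be a smooth map of $\mathbb R^d$ near $x_0$, with $G'(x_0)$ invertible, and suppose that (1.4) holds. The following are equivalent.*

*(i) The iteration (1.2) has order five at every point near $x_0$.*

*(ii) Near $x_0$ and up to affine changes, $G$ is obtained by finitely many suspensions, possibly none, from a definite operator $F$ whose product is associative at every point.*

*One suspension is used for each simple ideal of $A_{x_0}$ of dimension greater than one. The number of unknowns of $F$ is the total number of simple ideals.*

**Proof.** Theorem 2.1 and Lemma 3.4 show that (ii) implies (i).

Assume (i). By (1.4), the functional $\ell\circ G'(x_0)$ is positive on squares of nonzero elements. So $A_{x_0}$ is a Euclidean Jordan algebra, by Theorem 2.1 and (F2). Apply Theorem 3.1 successively to its simple ideals of rank at least two. Each application replaces one such ideal by $\mathbb R$.

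We reach an operator $F\in\mathcal P$ whose algebra at $0$ is $\mathbb R^m$ with the componentwise product. This operator is definite. Its nearby algebras are Euclidean of dimension $m$ and rank at least $m$, so they too are isomorphic to $\mathbb R^m$. ∎

**Remark 3.1.** By (3.10), the product of $F$ is associative exactly when $\nabla$ is flat. In flat coordinates for $\nabla$, symmetry of $S$ makes the product the second derivative of a vector potential. Associativity is then the system of oriented associativity equations [10]. Conversely, each solution of that system gives two flat connections $\nabla\pm\frac12L$, and $F$ is the transition between their affine coordinates.

**Corollary 3.1.** *Suppose that $G$ satisfies the hypotheses and condition (i) of Theorem 3.2, that $d>1$, and that $A_{x_0}$ is simple. Then, locally and up to affine changes, $G$ is one of the following:*

*(a) $x\mapsto\psi(x)^qx$, where $q\ne0,-1$ and $\psi>0$ is positively homogeneous of degree one;*

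*(b) $(s,y)\mapsto\exp(s+\varphi(y))\,(1,y)$ near $(0,0)$, or $(s,y)\mapsto(\varphi(y/s)-\log s,\ y/s)$ near $(1,0)$, with $\varphi$ as in a radial suspension;*

*(c) $X\mapsto X^{-1}$ near the unit of a simple Euclidean Jordan algebra of rank at least three.*

*All these maps belong to $\mathcal P$.*

**Proof.** Here $H=\mathbb R$, with $e(0)$ identified with $1$. The first relation in (3.5) says that $\chi=d\log F'$, that is, $F'=r_+/r_-$. The second is then automatic. Put $a=a_-$. From $a_+-a_-=n_+-n_-=1$ and $a_-n_-=a_+n_+$, we get

$$a_+=a+1,\qquad n_-=-(a+1),\qquad n_+=-a,\qquad c=-a(a+1).$$

Consider the radial kind. If $a\ne0,-1$, then $r_+=r_-^{1+1/a}$. Replacing the first component $s$ of $x_\pm$ by $1+a_\pm s$ turns (3.6) into

$$x_\pm=r_\pm\,(1+c\varphi(y),\,y).$$

This is (a), with $\psi=r_-$ and $q=1/a$. If $a=0$, then $F=\exp t-1$. If $a=-1$, then $F=-\log(1-t)$. Substitution in (3.6) gives the two maps in (b).

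For the matrix kind, $c=\frac14$ forces $a=-\frac12$. Then $J_\pm=I$ and $r_+=1/r_-$. With $X=r_-\exp(-y/2)$, we obtain $x_-=2e-2X$ and $x_+=2X^{-1}-2e$. This is (c).

Membership in $\mathcal P$ follows from Example 2.4 for (a), and from Lemma 3.4 for (b) and (c). ∎

### 3.5. A coupled example

When the algebra has several ideals, the operator need not split into independent systems. So suspensions cannot be replaced by direct products in Theorem 3.2.

**Example 3.1.** Let $X$ be a real symmetric positive definite matrix of size $\rho\ge2$. Let $g(u,s)$ be any smooth local solution of

$$g_u^2+4g_s=0$$

with $g_u\ne0$ and $g_{uu}\ne0$. One choice is $g=u^2/s$, where $us\ne0$. Put

$$G(X,s)=\big(X^{-1},\ g(\log\det X,s)\big).$$

Write $u=\log\det X$, $g_u=2w$ and $\eta=du-w\,ds$. Then $g_s=-w^2$, and the Hessian of $g$ in $(u,s)$ is $2w_u\eta^2$.

For $h=(Z,\beta)$, the matrix component of $h^2$ is $-2ZX^{-1}Z$. Hence $du(h^2)=2u''(Z,Z)$. The scalar component of $G'h^2=G''(h,h)$ reads

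$$w\,du(h^2)+w\,\eta(h^2)=2w_u\,\eta(h)^2+2w\,u''(Z,Z).$$

It follows that $\eta(h^2)=(2w_u/w)\,\eta(h)^2$. Therefore

$$h\mapsto\big(-2X^{-1/2}ZX^{-1/2},\ (2w_u/w)\,\eta(h)\big)$$

is an isomorphism onto the sum of the Jordan algebra of symmetric matrices and $\mathbb R$. Thus $G$ is definite and belongs to $\mathcal P$.

An affine splitting into independent systems would make both simple ideals constant subspaces. One of them is $\ker\eta$. Its intersection with $\{\beta=0\}$ is $\{Z:\operatorname{tr}(X^{-1}Z)=0\}$, which varies with $X$. So no such splitting exists.

## 4. Conclusions

For $C^3$ operators with invertible derivative, the iteration (1.2) has order four, and its fifth order is equivalent to power-associativity of $G'(x)^{-1}G''(x)$. For smooth definite systems in finite dimension, the operators that keep order five for all right-hand sides are, locally, the iterated suspensions of associative ones. An ideal of rank two contributes an arbitrary strongly convex function, while an ideal of higher rank contributes a Jordan inversion.

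The classification is a closed list when the algebra is simple. In general it is a reduction to the associativity equations together with the marking conditions, whose solutions we have not listed. Classification without the definiteness assumption, or in infinite dimension, is not attempted here.
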